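# HARDNESS OF CHECKING AND FINDING FLOW-SPARSIFIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an undirected, capacitated graph $G$ with $k$ terminals and a graph $G'$ on the terminals alone, the Max-Min Congestion Problem asks for a demand that is routable in $G$ and needs the largest congestion in $G'$. Moitra gave an $O(\log k)$-approximation for this problem and used it to construct vertex sparsifiers. We prove that only the exponent of the logarithm can be improved unless P = NP: for an absolute constant $c>0$, approximation within $(\log k)^c$ is NP-hard. This holds even when $G'$ preserves all terminal minimum cuts within $1+o(1)$. It is equally hard to estimate the best quality of a flow-sparsifier on the terminals. Finally, unless NP has randomized quasi-polynomial time algorithms, such a sparsifier of quality $O((\log k)^c)$ cannot be found in quasi-polynomial time, even when one of quality $2$ is promised to exist.

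**Key words.** sparsification, multicommodity flow, hardness of approximation, metric space

## 1. Introduction.

**1.1. Background.** Moitra [16] proved that the minimum cuts between subsets of $k$ terminals can all be approximated, within $O(\log k/\log\log k)$, by a graph on the terminals alone. Leighton and Moitra [13] extended this to multicommodity flows, and polynomial time constructions of the same quality followed [6, 10, 15]. Much of the later work concerns the worst case. Some graphs require quality $\Omega(\sqrt{\log k/\log\log k})$ for flows [15], and for cuts the upper bound has recently been improved to $O(\sqrt{\log k})$ [19].

These results say little about a particular graph, which may have a far better sparsifier than the worst case suggests.

META QUESTION 1. *If a graph has a very good sparsifier, can we recognize one, and can we find one?*

The first half of this question appears in Moitra's construction [16, §5], which runs the ellipsoid algorithm and must test each candidate $G'$. For this purpose he introduced the *Max-Min Congestion Problem*: among all demands on the terminals that are routable in $G$, find one whose congestion in $G'$ is largest. He obtained an $O(\log k)$-approximation from oblivious routing. The constructions of [6, 10, 15] improve this to $O(\log k/\log\log k)$, since the scaled capacities of a flow-sparsifier of $G$ can serve as the demand.

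To our knowledge, no super-constant hardness was known for this problem. Goranci and Räcke [12], building on Chekuri, Oriolo, Scutellà and Shepherd [7], proved that *exact* verification is coNP-hard, both for cuts and for single-source flows. Al-Najjar, Ben-Ameur and Leguay [1] studied the more general problem in which the demands range over an arbitrary polytope. They ruled out every constant factor unless P = NP, and proved an $\Omega(\log k/\log\log k)$ bound under the Exponential Time Hypothesis. Their reduction encodes a formula in freely chosen linear inequalities on the demands. Here the polytope must consist of *all* demands routable in an undirected graph.

**1.2. Checking a Sparsifier.** Let $K$ be the set of terminals. A demand is *routable* in a graph if a fractional multicommodity flow satisfies it within the capacities. We write $G\preceq H$ if every demand on $K$ that is routable in $G$ is routable in $H$, and $\alpha H$ for $H$ with its capacities multiplied by $\alpha$. The optimum of the Max-Min Congestion Problem is the least $\alpha$ with $G\preceq\alpha G'$.

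A *flow-sparsifier of quality $\alpha$* is a graph $H$ with $G\preceq H\preceq\alpha G$. Throughout, as in [13, 16], sparsifiers have vertex set exactly $K$. For $S\subset K$, let $h_K(S)$ be the minimum cut in $G$ separating $S$ from $K-S$, and let $h'$ be the cut function of $G'$.

THEOREM 1.1. *There are a constant $c>0$ and a polynomial time reduction from 3SAT to pairs $(G,G')$, where $G$ has $k$ terminals and $G'$ is a graph on these terminals, with the following properties.*

1. *If the formula is unsatisfiable, then $G'\preceq G\preceq(1+(\log k)^{-c})\,G'$.*
2. *If the formula is satisfiable, then some demand routable in $G$ has congestion more than $2(\log k)^c$ in $G'$. Moreover, $G$ has no flow-sparsifier of quality $2(\log k)^c$.*
3. *In both cases, $h'(S)\le h_K(S)\le(1+(\log k)^{-c})\,h'(S)$ for all $S\subset K$.*

So it is NP-hard to approximate within $(\log k)^c$ either the Max-Min Congestion Problem or the best quality of a flow-sparsifier. Unless P = NP, the best ratio for Moitra's problem is $(\log k)^{\Theta(1)}$. Our constant $c$ is small, and we do not optimize it.

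**1.3. Finding a Sparsifier.** Theorem 1.1 leaves room for an algorithm that outputs a nearly optimal sparsifier without being able to certify it. We exclude this under a stronger assumption.

THEOREM 1.2. *There is a constant $c>0$ for which the following holds unless $\mathrm{NP}\subset\mathrm{RTIME}(2^{\mathrm{polylog}(n)})$. No randomized quasi-polynomial time algorithm finds a flow-sparsifier of quality $O((\log k)^c)$ for every graph that has one of quality $2$.*

Both theorems come from one reduction from Label Cover. We would like $G$ to choose one of $d$ labels for each variable. An undirected graph does not readily enforce such a choice, because flows for different labels can be superposed so that they largely cancel. Our *selector* enforces a Euclidean relaxation instead: each label can be used in full, but the vector of amounts used has bounded $\ell_2$ norm. This suffices, because the same norm measures how often the constraints on a variable agree about its label (the collision value of [9]).

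The graph $G'$ contains a *checker* for each constraint, and the demand of a selector can be sent through any of the checkers of its variable. We join many copies of these gadgets so that load spreads evenly among the copies, while short cycles give no shortcuts.

The selector is a discrete version of the Euclidean subspaces of $\ell_1$ behind the lower bound of Makarychev and Makarychev [15], which draws on [11]. Suppressing short cycles is a familiar device in hardness proofs for undirected routing [2, 3].

## 2. Preliminaries.

**2.1. Flows and Metrics.** A demand $F$ is a non-negative function on unordered pairs of terminals. For a semi-metric $\rho$ on $K$, put $\rho(F)=\sum_{\{x,y\}}F(x,y)\rho(x,y)$. We identify a graph $H$ on $K$ with the demand given by its capacities. Then $H\preceq G$ exactly when this demand is routable in $G$. By linear programming duality,

$$F\text{ is routable in }H\iff\rho(F)\le\rho(H)\text{ for every semi-metric }\rho\text{ on }K.\tag{1}$$

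We allow parallel edges, and we add graphs by taking the union of their edges. Expectations are over uniform choices.

**2.2. Expanders.** A directed multigraph with all in-degrees and out-degrees equal is an *$\eta$-expander* if averaging over out-neighbors has $L_2$ operator norm at most $\eta$ on functions of mean zero. Such graphs can be constructed efficiently on any number of vertices, with a degree $\mathrm{poly}(1/\eta)$ that depends only on $\eta$.

For a function $f$ on the vertices, let $\operatorname{med}f(x)$ be the least $t$ such that $f\le t$ on at least half of the out-neighbors of $x$.

LEMMA 2.1. *In an $\eta$-expander, every $f\ge0$ satisfies*
$$\mathbb E_x\big(\operatorname{med}f(x)-4\,\mathbb Ef\big)_+\le16\eta^2\,\mathbb Ef.$$

*Proof.* For $t>4\,\mathbb Ef$, the set $\{f>t\}$ has density $\beta(t)\le1/4$. If $\operatorname{med}f(x)>t$, more than half of the out-neighbors of $x$ lie in this set. By Chebyshev's inequality this has probability at most $16\eta^2\beta(t)$. Now integrate over $t$. □

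**2.3. Label Cover.** An instance consists of a bipartite multigraph with left side $U$ and right side $W$, an alphabet $[d]$, and a set of labels $\Sigma_u\subset[d]^{E(u)}$ for each $u\in U$. Here $E(u)$ is the set of edges at $u$.

A *labeling* assigns $a^u\in\Sigma_u$ to some of the left vertices and $b_w\in[d]$ to some of the right vertices. It satisfies $e=(u,w)$ if both ends are labeled and $a^u_e=b_w$. It is *perfect* if it satisfies every edge. The *value* is the largest fraction of edges satisfied by a labeling. The instance is *regular* if all left degrees equal some $q$ and all right degrees equal some $q'$.

THEOREM 2.2 ([19]; see also [8]). *For every $\varepsilon=\varepsilon(n)>0$, 3SAT reduces in time $\mathrm{poly}(n)\exp(\mathrm{poly}(1/\varepsilon))$ to Label Cover with $d,|\Sigma_u|\le\exp(\mathrm{poly}(1/\varepsilon))$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\varepsilon$.*

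We need a normal form, obtained by the standard transformations of [8, 19].

COROLLARY 2.3. *For every integer $\gamma=\gamma(n)\ge2$, 3SAT reduces in time $\mathrm{poly}(n)\exp(\gamma^{O(1)})$ to regular instances with $q,q',d\le\gamma^{O(1)}$. Unsatisfiable formulas give value at most $\gamma^{-4}$. Satisfiable formulas give $\gamma$ perfect labelings, no two of which agree at any right vertex.*

*Proof.* Start from Theorem 2.2 with $\varepsilon=\gamma^{-8}/16$. Given the left labels, let $p_w(b)$ be the fraction of edges at $w$ that ask for $b$. The best label for $w$ satisfies a fraction $\max_bp_w(b)$ of its edges. Each of the following steps preserves value $1$.

1. Replace each $w$ by $\deg(w)$ copies, and distribute copies of its edges among them according to an $\varepsilon$-expander. The vectors $p$ at the copies have mean squared Euclidean distance at most $\varepsilon^2$ from $p_w$. So the value grows by at most $\varepsilon$. All right degrees are now equal and $\mathrm{poly}(1/\varepsilon)$.
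2. Exchange the sides. A label of $w$ is now a tuple of old left labels, one for each edge at $w$, that all ask for the same symbol. The value does not grow.
3. Encode the new right labels by a Reed–Solomon code of relative distance at least $1-\varepsilon$, with length and alphabet $\mathrm{poly}(1/\varepsilon)$. Replace each right vertex by one vertex for each position. Averaged over positions, the new $\sum_bp(b)^2$ is at most the old $\max_bp(b)$ plus $\varepsilon$. So the value is at most $\sqrt{3\varepsilon}$.
4. Repeat step 1. The instance is now regular, of value at most $\sqrt{3\varepsilon}+\varepsilon\le\gamma^{-4}$.

Finally, attach an index in $[\gamma]$ to every label, and require equal indices across each edge. □

## 3. The Reduction.

Here we construct $G$ and $G'$ from a regular instance and a perfect square $\gamma\ge140^2$. Put $\theta=\gamma^{-1/2}$.

**3.1. Selectors.** Let $A$ be an $N\times d$ matrix of signs, with $N=O(d^4)$, such that the entries of a random row are uniform and four-wise independent. The fourth moment of a random entry of $Ax$ is at most $3\|x\|_2^4$, so Hölder's inequality gives

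$$\|Ax\|_1\ge N\|x\|_2/\sqrt3.\tag{2}$$

Let $L=\max(N,\gamma)$ and $T=\{0,\dots,2L-1\}^d$. We write $\mathbf 1_i$ for the unit vector in coordinate $i$.

DEFINITION 3.1. *A demand $F$ on $T$ is* tame *if*

$$\text{(T1)}\quad\sum_yF(x,y)\le\frac1{|T|}\ \text{ for all }x,\qquad\qquad\text{(T2)}\quad\sum_{\{x,y\}}F(x,y)\|x-y\|_2\le15L.$$

LEMMA 3.2. *There is a graph with terminal set $T$, the* selector, *constructible in time $\exp(\mathrm{poly}(d,\gamma))$, such that:*

(a) *every routable demand is tame;*

(b) *for each $b\in[d]$, every demand that satisfies* (T1) *and whose pairs differ only in coordinate $b$ is routable.*

*Proof.* The non-terminals are points of $\mathbb Z^N$. For $x\in T$ and $o\in\{0,\dots,N-1\}^N$, join the terminal $x$ to the point $Ax+o$ with capacity $1/(|T|N^N)$. For $x\in T$, $o\in\{-1,\dots,N\}^N$ and $i\in[N]$, add a *grid edge* indexed by $(x,o,i)$. It joins $Ax+o$ to $Ax+o+\mathbf 1_i$ and has capacity $L/(|T|N^N)$.

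(a) The capacity at a terminal is $1/|T|$, which gives (T1). Place the terminal $x$ at $Ax$ and measure edges in $\ell_1$. The sum of capacity times length is at most
$$N^2+NL(1+2/N)^N\le(1+\mathrm e^2)NL.$$
This bounds $\sum F(x,y)\|Ax-Ay\|_1$ for every routable $F$, and (2) gives (T2).

(b) Split the demand between $x$ and $x+j\mathbf 1_b$ equally among the offsets $o\in\{0,\dots,N-1\}^N$. Send the share of $o$ through the points
$$Ax+o,\quad A(x+\mathbf 1_b)+o,\quad\dots,\quad A(x+j\mathbf 1_b)+o.$$
Move from $Ax'+o$ to $A(x'+\mathbf 1_b)+o$ by changing the $N$ coordinates in order. The $i$th change uses the grid edge $(x',o+o^i,i)$, where $o^i\in\{-1,0,1\}^N$ depends only on $i$ and $b$.

The index of a grid edge therefore determines $x'$ and $o$. By (T1), the total demand on the line through $x'$ in direction $b$ is at most $L/|T|$. So the grid edges have enough capacity. So do the edges at the terminals, again by (T1). □

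**3.2. Checkers.** The checker of $u\in U$ has one cyclic coordinate for each label in $\Sigma_u$. The full torus on these coordinates would be too large, so we keep only the image of a low-dimensional one.

Let $m=Lqd^{2q+2}$ and $Z_u=\mathbb Z_{2Lm}^{E(u)\times[d]}$. For $z\in Z_u$ and $a\in\Sigma_u$, define
$$\phi_a(z)=\sum_{e\in E(u)}z_{e,a_e}\bmod2Lm,\qquad\sigma_a(z)=\lfloor\phi_a(z)/m\rfloor\in\mathbb Z_{2L}.$$
Put $\sigma=(\sigma_a)_{a\in\Sigma_u}$. The vertex set of the checker is $X_u=\sigma(Z_u)$.

Call $a$ *critical* at $z$ if $\phi_a(z)\equiv-1\pmod m$. Adding $\mathbf 1_{e,b}$ to $z$ increments $\sigma_a$ if $a$ is critical and $a_e=b$, and otherwise leaves it unchanged. For a semi-metric $\rho$ on $X_u$, define

$$\ell_a(\rho)=m\,\mathbb E_z\Big[1_{\{a\text{ is the only critical label at }z\}}\ \rho\big(\sigma(z),\sigma(z)+\mathbf 1_a\big)\Big],$$

$$j(\rho)=m\,\mathbb E_z\Big[1_{\{\text{at least two labels are critical at }z\}}\sum_{e,b}\rho\big(\sigma(z),\sigma(z+\mathbf 1_{e,b})\big)\Big].$$

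The pairs occurring in these expressions are the *checker edges*. Every step from $\sigma(z)$ to $\sigma(z+\mathbf 1_{e,b})$ either stays in place or follows a checker edge.

For $e\in E(u)$ and $z\in Z_u$, define $\psi_{e,z}:T\to X_u$ by $\psi_{e,z}(x)=\sigma\big(z+m\sum_bx_b\mathbf 1_{e,b}\big)$. Then

$$\psi_{e,z}(x)_a=\sigma_a(z)+x_{a_e}\pmod{2L}.\tag{3}$$

LEMMA 3.3. (a) *For every semi-metric $\rho$ on $X_u$, every $e\in E(u)$ and all $x,y\in T$,*
$$\mathbb E_z\,\rho\big(\psi_{e,z}(x),\psi_{e,z}(y)\big)\le\sum_b|x_b-y_b|\Big(j(\rho)+\sum_{a:\,a_e=b}\ell_a(\rho)\Big).$$

(b) *If $\rho$ is the cyclic distance in one fixed coordinate, then $\sum_a\ell_a(\rho)\le1$ and $j(\rho)\le1/(Ld)$.*

*Proof.* (a) Join the two arguments of $\sigma$ by $m|x_b-y_b|$ unit steps in coordinate $(e,b)$, for each $b$. The lower endpoint of each step is uniform in $Z_u$. So its expected length is at most $1/m$ times the expression in parentheses.

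(b) A given label is critical with probability $1/m$, and only the fixed coordinate contributes to $\sum_a\ell_a$. For $a\ne a'$, each of $\phi_a,\phi_{a'}$ involves a coordinate that the other does not. Hence both are critical with probability $1/m^2$, and
$$j(\rho)\le m\cdot\frac{d^{2q}}{m^2}\cdot qd=\frac1{Ld}.\qquad□$$

**3.3. Joining the Gadgets.** Fix a $(1/\gamma)$-expander on $W$. We have three kinds of *parts*: a copy $T_w$ of $T$ for each $w\in W$, the set $X_u$ for each $u\in U$, and a single point $o_w$, called a *pool*, for each $w\in W$. Parts are joined by *links*, each of which carries a set of pairs.

- For each edge $e=(u,w)$ and each $z\in Z_u$, a *checker link* goes from $T_w$ to $X_u$. Its pairs are $(x,\psi_{e,z}(x))$ for $x\in T$.
- For each expander arc $(w,w')$ and each $x\in T$, a *pool link* goes from $T_w$ to $o_{w'}$. Its only pair is $(x,o_{w'})$.

The parts and links form a multigraph. Let $\Delta$ be its maximum degree, and put $\eta=1/(\gamma|T|)$.

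LEMMA 3.4. *We can construct an abelian group $\Gamma$ of size $(\Delta^L+L/\eta)^{O(L)}$, and a set $S_\lambda\subset\Gamma$ for each link $\lambda$, such that:*

(a) *the Cayley graph of each $S_\lambda$ is an $\eta$-expander;*

(b) *if a walk traverses links $\lambda_1,\dots,\lambda_h$ with $h\le L$, and elements $s_i\in S_{\lambda_i}$ satisfy $\sum_i\pm s_i=0$, with signs given by the directions of traversal, then each link is traversed equally often in its two directions.*

*Proof.* Let $P$ be the least prime above $2\Delta^L+L/\eta$, and put $Q=P^4$. A link shares a walk of length at most $L$ with at most $2\Delta^L$ other links. Color the links greedily with $P-1$ colors so that distinct links on such a walk get distinct colors. Identify the colors with the cosets of the $(P-1)$th powers in $\mathbb F_Q^*$. Set
$$\Gamma=\mathbb F_Q^L,\qquad S_\lambda=\{(x,x^2,\dots,x^L):x\text{ in the coset of }\lambda\}.$$

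(a) A non-trivial eigenvalue has the form $\mathbb E_{y\ne0}\,\chi(R(y^{P-1}))$. Here $\chi$ is a non-trivial additive character of $\mathbb F_Q$, and $R$ is a polynomial of degree between $1$ and $L$. Weil's bound [14, Theorem 5.38] states that a complete character sum of a polynomial whose degree $D$ is prime to $P$ has modulus at most $(D-1)\sqrt Q$. It applies because $L<P$. So the eigenvalue has modulus at most
$$\frac{L(P-1)\sqrt Q}{Q-1}\le\frac LP\le\eta.$$

(b) Any $L$ distinct vectors $(x,\dots,x^L)$ with $x\ne0$ are linearly independent. As $h<P$, each vector occurs in the sum equally often with each sign. Distinct links on the walk have disjoint sets $S_\lambda$, and the claim follows. □

The terminal set $K$ consists of one copy of every part for each $g\in\Gamma$, together with a vertex $\infty$. We write its elements as $(w,x,g)$, $(u,\tilde x,g)$ and $(o_w,g)$. The graph $G'$ has three kinds of edges:

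- the checker edges within each copy of $X_u$;
- for each link $\lambda$, each of its pairs, each $g\in\Gamma$ and each $s\in S_\lambda$, a *connector* from copy $g$ of the first point of the pair to copy $g+s$ of the second;
- an edge from each copy of a pool to $\infty$.

To specify capacities, let $\rho$ be a semi-metric on $K$. Let $C_1$ and $C_2$ be the average lengths of the connectors of checker links and of pool links, respectively. Let $\rho_u$ be the average over $g$ of the restriction of $\rho$ to copy $g$ of $X_u$. Put
$$\ell_{u,a}=\ell_a(\rho_u),\qquad\ell_u=\sum_a\ell_{u,a},\qquad j_u=j(\rho_u),\qquad\tau_w=\mathbb E_g\,\rho((o_w,g),\infty).$$
Bars denote averages over $u$ or $w$. The capacity of an edge is its coefficient in

$$\rho(G')=C_1+C_2+\frac L\gamma\,\bar\ell+Ld\,\bar j+\frac1\gamma\,\bar\tau.\tag{4}$$

Let $G_0$ consist of a separate selector on each copy of each $T_w$, with capacities divided by $|W||\Gamma|$. Finally, set
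$$G=G'+\theta G_0.$$
The logarithms of $|T|$, $|Z_u|$, $\Delta$ and $|\Gamma|$ are polynomial in $q,d,\gamma$ and $\log q'$. So the construction takes time

$$\mathrm{poly}(|U|+|W|)\cdot\exp\big(\mathrm{poly}(q,d,\gamma,\log q')\big).\tag{5}$$

A *family* $F=(F_{w,g})$ of demands on $T$ defines a demand on $K$, by placing $F_{w,g}/(|W||\Gamma|)$ on copy $g$ of $T_w$. We call the family tame if all its members are tame. Its *displacement vectors* are
$$\xi_w(b)=\mathbb E_g\sum_{\{x,y\}}F_{w,g}(x,y)\,|x_b-y_b|.$$
A tame demand has total value at most $1/2$. Together with (T2), this gives

$$\|\xi_w\|_\infty\le L,\qquad\|\xi_w\|_2\le15L.\tag{6}$$

CLAIM 1. *From a demand $D$ routable in $G$ we can compute, in polynomial time, a tame family $F$ such that $\rho(D)\le\rho(G')+\theta\rho(F)$ for every semi-metric $\rho$.*

*Proof.* Route $D$ and cut each flow path at every terminal on it. Each piece is an edge of $G'$ or a path in one selector. Apply the triangle inequality and Lemma 3.2(a). □

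## 4. Checking a Sparsifier Is Hard.

Here we show that $G'$ can carry the demands of the selectors unless their displacements point to a good labeling. We then show that a perfect labeling prevents this.

**4.1. Routing in the Absence of a Good Labeling.** Call sets $B_w\subset[d]$ *useless* if every labeling that takes its right labels from these sets satisfies at most a $\gamma^{-4}$ fraction of the edges. For Theorem 1.1 we only need the case $B_w=[d]$.

LEMMA 4.1. *Let the sets $B_w$ be useless. Let $F$ be a tame family in which the pairs of each $F_{w,g}$ differ only in coordinates from $B_w$. Then $\rho(F)\le140\,\rho(G')$ for every semi-metric $\rho$ on $K$.*

*Proof.* Write $\rho(F)=\mathbb E_wR_w$, where
$$R_w=\mathbb E_g\sum_{\{x,y\}}F_{w,g}(x,y)\,\rho\big((w,x,g),(w,y,g)\big).$$

*Step 1: one checker.* Fix an edge $e=(u,w)$, and put $\ell_{e,b}=\sum_{a:\,a_e=b}\ell_{u,a}$. Fix also $z\in Z_u$, and let $\lambda$ be the corresponding link. Let $c_z(x,g)$ be the average length of the connectors of $\lambda$ at $(w,x,g)$. For a pair $\{x,y\}$, define a function on $\Gamma$ by
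$$f_{z,x,y}(g)=\rho\big((u,\psi_{e,z}(x),g),(u,\psi_{e,z}(y),g)\big).$$

Take medians in the Cayley graph of $S_\lambda$. At least half of the $s\in S_\lambda$ have $f_{z,x,y}(g+s)\le\operatorname{med}f_{z,x,y}(g)$. Averaging the triangle inequality over these $s$ gives

$$\rho\big((w,x,g),(w,y,g)\big)\le2c_z(x,g)+2c_z(y,g)+4\,\mathbb Ef_{z,x,y}+\big(\operatorname{med}f_{z,x,y}(g)-4\,\mathbb Ef_{z,x,y}\big)_+.$$

Multiply by $F_{w,g}(x,y)$, sum over pairs, and average over $g$ and $z$.

- By (T1), the first two terms contribute at most $2C_1(e)$, where $C_1(e)$ is the average length of the connectors that come from $e$.
- By Lemma 3.3(a) and (6), the third term contributes at most $4\sum_b\xi_w(b)\ell_{e,b}+4Ld\,j_u$.
- For the last term, bound each demand by $1/|T|$. There are at most $|T|^2/2$ pairs. By Lemmas 2.1 and 3.3(a), the contribution is at most $\frac{|T|}2\cdot16\eta^2\cdot2L(\ell_u+dj_u)$, which is at most $\frac L\gamma(\ell_u+dj_u)$.

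Since $\xi_w$ is supported on $B_w$, every edge $e=(u,w)$ gives

$$R_w\le Y_e+4\sum_{b\in B_w}\xi_w(b)\,\ell_{e,b},\qquad\text{where }Y_e=2C_1(e)+\frac L\gamma\ell_u+5Ld\,j_u.\tag{7}$$

By (4) and regularity, $\mathbb E_eY_e\le5\rho(G')$.

*Step 2: most right vertices.* Call $u$ *light* if $\ell_u\le\gamma\bar\ell$. Call $w$ *good* if at least half of its edges lead to light vertices. By Markov's inequality and regularity, all but a $2/\gamma$ fraction of $W$ is good. For $b\in B_w$ put
$$\mu_w(b)=\mathbb E_{e=(u,w)}\big[1_{\{u\text{ light}\}}\,\ell_{e,b}\big],$$
where $e$ ranges over the edges at $w$. For good $w$, average (7) over the edges to light vertices. Cauchy–Schwarz and (6) give
$$R_w\le2\,\mathbb E_{e\ni w}Y_e+120L\,\|\mu_w\|_2.$$

We claim that $\mathbb E_w\|\mu_w\|_2\le\bar\ell/\gamma$. This is clear if $\bar\ell=0$. Otherwise, label the vertices independently. Give each light $u$ the label $a$ with probability $\ell_{u,a}/(\gamma\bar\ell)$, and give each $w$ the label $b\in B_w$ with probability $\mu_w(b)/(\gamma\bar\ell)$. At each vertex these probabilities sum to at most $1$. The expected fraction of satisfied edges is $\mathbb E_w\|\mu_w\|_2^2/(\gamma\bar\ell)^2$. This is at most $\gamma^{-4}$, which proves the claim.

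So the good vertices contribute at most $10\rho(G')+120L\bar\ell/\gamma\le130\rho(G')$ to $\mathbb E_wR_w$.

*Step 3: the remaining vertices.* Here we pass through $\infty$. By (T1),
$$R_w\le\mathbb E_{x,g}\,\rho((w,x,g),\infty).$$
For any expander arc $(w,w')$, the right side is at most $\tau_{w'}$ plus the average length of the connectors that come from this arc. Average over the arcs with $\tau_{w'}\le\operatorname{med}\tau(w)$. This gives $R_w\le2C_2(w)+\operatorname{med}\tau(w)$, where $C_2(w)$ is the average length of the pool connectors leaving the copies of $T_w$.

By Lemma 2.1, the vertices that are not good contribute at most
$$2C_2+\frac2\gamma\cdot4\bar\tau+\frac{16}{\gamma^2}\bar\tau\le9\rho(G').\qquad□$$

**4.2. The Metric of a Perfect Labeling.** Fix a perfect labeling $(a^u,b_w)$. Give every connector length $1$, and every edge at $\infty$ length $L$. Give a checker edge of $X_u$ the cyclic distance between its endpoints in coordinate $a^u$. Let $\rho^*$ be the resulting shortest path semi-metric of the connected graph $G'$.

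LEMMA 4.2. *We have $\rho^*(G')\le5L/\gamma$. For all $w$, $g$ and $x,y\in T$,*
$$\rho^*\big((w,x,g),(w,y,g)\big)\le2+|x_{b_w}-y_{b_w}|,$$
*and this distance is at least $L$ if $y=x+L\mathbf 1_{b_w}$.*

*Proof.* By Lemma 3.3(b), the five terms of (4) are at most $1$, $1$, $L/\gamma$, $1$ and $L/\gamma$. As $L\ge\gamma$, the first assertion follows.

For the upper bound, enter a checker by a connector, follow the walk in the proof of Lemma 3.3(a), and return by a connector. The walk changes coordinate $a^u$ exactly $|x_{b_w}-y_{b_w}|$ times.

For the lower bound, define a potential in $\mathbb Z_{2L}$ on every part. It is coordinate $b_{w'}$ on $T_{w'}$, coordinate $a^u$ on $X_u$, and zero on pools. All pairs of a given link have the same potential difference. For a checker link this follows from (3), because the labeling is perfect. A pool link has only one pair.

Suppose a path of length less than $L$ joins $(w,x,g)$ to $(w,x+L\mathbf 1_{b_w},g)$. It avoids $\infty$ and has fewer than $L$ connectors. Its two ends have the same coordinate in $\Gamma$, so by Lemma 3.4(b) it traverses each link equally often in both directions. The changes of potential on connectors therefore cancel. The total change is $L$ modulo $2L$, and a checker edge changes the potential by at most its length. This is a contradiction. □

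Let $F^*$ be the family in which $F^*_{w,g}$ puts demand $1/|T|$ on every pair $\{x,x+L\mathbf 1_{b_w}\}$ in $T$. These pairs form a perfect matching. By Lemmas 3.2(b) and 4.2,

$$\theta F^*\text{ is routable in }G,\qquad\rho^*(F^*)\ge L/2.\tag{8}$$

Every sparsifier must carry this demand. The next lemma shows that a good sparsifier thereby reveals information about the labeling.

LEMMA 4.3. *Let $H$ be a flow-sparsifier of $G$ of quality $\alpha\le\sqrt\gamma/24$. From $G$, $H$ and $\alpha$ we can compute, in polynomial time, non-negative vectors $\xi_w$ satisfying (6) such that every perfect labeling has*
$$\mathbb E_w\,\xi_w(b_w)\ge\frac L{4\alpha}.$$

*Proof.* The demand $H/\alpha$ is routable in $G$. Let $F$ be the tame family given by Claim 1, and let $\xi_w$ be its displacement vectors. These do not depend on any labeling.

Now fix a perfect labeling. Since $G\preceq H$, the demand $\theta F^*$ is routable in $H$. By (1), (8) and Lemma 4.2,
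$$\frac{\theta L}2\le\rho^*(H)\le\alpha\big(\rho^*(G')+\theta\rho^*(F)\big)\le\alpha\Big(\frac{5L}\gamma+\theta+\theta\,\mathbb E_w\xi_w(b_w)\Big).$$
Hence $\mathbb E_w\xi_w(b_w)\ge L/(2\alpha)-6L/\sqrt\gamma\ge L/(4\alpha)$. □

**4.3. Cuts.** The pool connectors alone ensure that the selectors add little to any cut.

LEMMA 4.4. *For every $S\subset K$, $\;h'(S)\le h_K(S)\le(1+2\theta)h'(S)$.*

*Proof.* The first inequality holds because $G$ contains $G'$. Let $\beta$ be the fraction of selector terminals in $S$, and $\beta'$ the fraction of pool vertices in $S$. Putting all non-terminals on the cheaper side gives
$$h_K(S)\le h'(S)+\theta\min(\beta,1-\beta).$$

Consider the operator that averages a function on the pool vertices over the pool connectors at each selector terminal. A function of mean zero splits orthogonally into a function of $w$ alone and a function with mean zero in $g$ for every $w$. The operator contracts the first by $1/\gamma$ and the second by $\eta$. So its norm on functions of mean zero is at most $1/2$.

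The fraction of pool connectors that are cut is therefore at least
$$\beta(1-\beta')+\beta'(1-\beta)-\sqrt{\beta(1-\beta)\beta'(1-\beta')}\ \ge\ \frac{\beta(1-\beta')+\beta'(1-\beta)}2\ \ge\ \frac{\min(\beta,1-\beta)}2.$$
Their total capacity is $1$, so $\min(\beta,1-\beta)\le2h'(S)$. □

**4.4. Proof of Theorem 1.1.** We may assume that the size $n$ of the formula is large. Apply Corollary 2.3, and then the reduction, with a perfect square $\gamma=\Theta((\log n)^{c_1})$. If the constant $c_1>0$ is small enough, (5) shows that the running time is polynomial. In particular $\log k=O(\log n)$, so $\sqrt\gamma/140>(\log k)^c$ for $c=c_1/3$.

If the formula is unsatisfiable, the sets $B_w=[d]$ are useless. Claim 1, Lemma 4.1 and (1) give $G'\preceq G\preceq(1+140\theta)G'$.

If it is satisfiable, then by (8) and Lemma 4.2 the congestion of $\theta F^*$ in $G'$ is at least
$$\frac{\theta L/2}{5L/\gamma}=\frac{\sqrt\gamma}{10}.$$
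Suppose also that $G$ has a flow-sparsifier of quality $\alpha\le\sqrt\gamma/24$. Average Lemma 4.3 over the $\gamma$ perfect labelings of Corollary 2.3. They use distinct labels at every $w$, so
$$\frac L{4\alpha}\le\frac{\mathbb E_w\|\xi_w\|_2}{\sqrt\gamma}\le\frac{15L}{\sqrt\gamma}.$$
Thus every flow-sparsifier has quality at least $\sqrt\gamma/60>2(\log k)^c$. The assertion about cuts follows from Lemma 4.4. □

## 5. Finding a Sparsifier Is Hard.

Above, many different perfect labelings ruled out a good sparsifier. Here we arrange that there is essentially only one. A good sparsifier then exists, but finding any good sparsifier reveals the labeling.

**5.1. Rigid Instances.** Call a regular instance *rigid* if it has a perfect labeling, with right labels $b^*_w$, for which the sets $B_w=[d]-\{b^*_w\}$ are useless.

LEMMA 5.1. *If the instance is rigid, then $G$ has a flow-sparsifier of quality $2$.*

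*Proof.* Let $\Lambda$ be the family in which $\Lambda_{w,g}$ gives weight $1/(L|T|)$ to every pair that differs only in coordinate $b^*_w$. Put
$$H=(1+140\theta)G'+\theta\Lambda.$$
By Lemma 3.2(b), $\Lambda/2$ is routable in $G_0$. As $140\theta\le1$, we get $H\preceq2G$.

Conversely, let $F$ be a tame family. Within a copy of $T_w$, let $x^i$ denote $x$ with coordinate $b^*_w$ replaced by $i$. Replace each demand pair $\{x,y\}$ by the three legs $x\to x^i\to y^i\to y$, with $i$ uniform in $\{0,\dots,2L-1\}$, and discard trivial legs.

By (T1), the outer legs put at most $2/(2L|T|)$ on any pair, so they are dominated by $\Lambda$. The middle legs form a tame family, since we have averaged the degrees along lines and increased no Euclidean distance. Their pairs differ only in coordinates from $B_w$. So Lemma 4.1 gives $\rho(F)\le\rho(\Lambda)+140\rho(G')$. Claim 1 and (1) now give $G\preceq H$. □

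**5.2. Constructing Rigid Instances.** We use the standard manifold versus point construction (see [8]), with an arithmetization in the style of [5, 21]. The one additional requirement is that the satisfying assignment must determine the entire proof. We need the list decoding form of the low degree test.

THEOREM 5.2 ([20]; see also [4, 18]). *There is a constant $C$ such that the following holds for $\nu\ge3$, $\delta\ge1$, $0<\zeta<1/2$ and every prime $p\ge(\nu\delta/\zeta)^C$. Let $f:\mathbb F_p^\nu\to\mathbb F_p$, and assign to each affine plane a polynomial of degree at most $\delta$ on that plane. Then there is a list of at most $C/\zeta$ polynomials of degree at most $\nu\delta$ with the following property. For a random plane and a random point $x$ on it, the probability that the polynomial of the plane equals $f(x)$ at $x$, while no listed polynomial does, is at most $\zeta$.*

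LEMMA 5.3. *Given a 3CNF formula of size $n$, put $h=\lceil\log_2n\rceil$, $r=3h+3$ and $\gamma=h^2$. Let $p$ be a prime between $h^{C'}$ and $2h^{C'}$, for a large enough constant $C'$. In time $2^{\mathrm{poly}(h)}$ we can construct a regular instance with $W=\mathbb F_p^{r+1}$, alphabet $\mathbb F_p$ and $q\le p^4$. If the formula has exactly one satisfying assignment, the instance is rigid. In that case $b^*$ is the table of a polynomial of degree at most $4r$, from which the assignment can be read.*

*Proof.* Index the variables by $\{0,1\}^h$, adding variables forced to zero as needed. For each variable $v$ add the clause $v\vee v\vee\bar v$. Encode a clause as
$$X=(X^1,X^2,X^3,\beta_1,\beta_2,\beta_3)\in\{0,1\}^r,$$
meaning that variable $X^i$ must equal $\beta_i$ for some $i$. Let $\chi$ be the multilinear extension of the indicator of the set of clauses. For a polynomial $R$, let
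$$\operatorname{lin}_iR=(1-X_i)\,R|_{X_i=0}+X_i\,R|_{X_i=1}.$$

For an unknown polynomial $\Pi(Y,X)$ in $1+r$ variables, write $\Pi_i=\Pi(i,\cdot)$ and $\Phi=\Pi_{r+1}$. Impose the following identities.

1. $\Pi$ equals its Lagrange interpolation in $Y$ from the nodes $0,\dots,r+1$.
2. $\Phi(X)=\Phi(X^1,0)$, and $\Phi=\operatorname{lin}_i\Phi$ for $1\le i\le h$.
3. $\Pi_0(X)=\chi(X)\prod_{i=1}^3\big(\Phi(X^i,0)-\beta_i\big)$.
4. $\Pi_i=\operatorname{lin}_i\Pi_{i-1}$ for $1\le i\le r$, and $\Pi_r=0$.

These identities determine $\Pi$ from the values of $\Phi(\cdot,0)$ on $\{0,1\}^h$. The condition $\Pi_r=0$ says that $\Pi_0$ vanishes on $\{0,1\}^r$. Because of the added clauses, this holds exactly when those values are Boolean and satisfy the formula. So a uniquely satisfiable formula gives exactly one solution $\Pi^*$. Its degree is at most $\delta=4r$, since $\operatorname{lin}_i$ does not raise degrees.

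The *test at $\omega\in\mathbb F_p^{r+1}$* evaluates all the identities at $\omega$. It reads $\Pi$ at $t=O(r)$ points determined by $\omega$. Put $\delta'=(r+1)\delta$. By the Schwartz–Zippel lemma, a polynomial other than $\Pi^*$ of degree at most $\delta'$ passes for only an $O(\delta'/p)$ fraction of the $\omega$.

*The instance.* Let $\kappa_\omega$ be the curve of degree less than $t$ that visits the points read by the test at parameters $1,\dots,t$. A left vertex is a tuple $u=(\omega,y_1,y_2,y_3)$ of points of $W$. Put
$$M_u(s_0,s)=\kappa_\omega(s_0)+s_1y_1+s_2y_2+s_3y_3.$$
For each $s_0\in\mathbb F_p$ and each non-zero $s\in\mathbb F_p^3$, the vertex $u$ has an edge to $M_u(s_0,s)$. For fixed $(s_0,s)$ and random $u$ this point is uniform, so the instance is regular.

The labels of $u$ are the tables, on these edges, of the polynomials $R(s_0,s)$ such that:

- $R$ has total degree at most $t\delta$, and degree at most $\delta$ in $s$;
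- the values $R(1,0),\dots,R(t,0)$ pass the test at $\omega$.

All of this can be enumerated in time $2^{\mathrm{poly}(h)}$. The labels $\Pi^*\circ M_u$ and $b^*_w=\Pi^*(w)$ form a perfect labeling.

*Rigidity.* Consider any labeling, given by polynomials $R_u$ and a function $f$ on $W$. We may assume that every vertex is labeled. We bound the fraction of satisfied edges $(u,w)$ with $f(w)\ne\Pi^*(w)$.

Let $\zeta$ be a small constant times $\gamma^{-4}$. Let $\mathcal L$ be the set of polynomials of degree at most $\delta'$ that agree with $f$ on at least a $\zeta^2$ fraction of $W$. Two such polynomials agree on at most a $\delta'/p$ fraction, so inclusion–exclusion gives $|\mathcal L|\le2/\zeta^2$. In any list from Theorem 5.2, the polynomials outside $\mathcal L$ together agree with $f$ on at most a $C\zeta$ fraction of the points. So the conclusion of that theorem holds with the single list $\mathcal L$ and error $O(\zeta)$, for every assignment to the planes.

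Choose $u$, $s_0$ and a basis $s^0,s^1,s^2$ of $\mathbb F_p^3$ at random. The map
$$(\lambda_1,\lambda_2)\mapsto M_u(s_0,\,s^0+\lambda_1s^1+\lambda_2s^2)$$
has a uniform base point and independent uniform directions. Except with probability $O(1/p)$ it parametrizes a plane, and this plane is uniform. On it, $R_u$ restricts to a polynomial of degree at most $\delta$. Also, a random $(\lambda_1,\lambda_2)$ selects a uniform edge at $u$.

Assign to each plane a polynomial sampled from the conditional distribution of this restriction, and average over the assignment. It follows that only an $O(\zeta+1/p)$ fraction of the edges $(u,w)$ are satisfied with $f(w)\notin\{\Pi(w):\Pi\in\mathcal L\}$.

Now fix $\Pi\in\mathcal L-\{\Pi^*\}$. If $\Pi$ fails the test at $\omega$, then $R_u\ne\Pi\circ M_u$. These two polynomials then agree on only an $O(t\delta'/p)$ fraction of the edges at $u$. Summing over $\mathcal L$, the fraction of edges satisfied with $f(w)\ne\Pi^*(w)$ is
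$$O\Big(\zeta+\frac{t\delta'}{\zeta^2p}\Big).$$
This is at most $\gamma^{-4}$ by our choices of $\zeta$ and $p$. □

**5.3. Proof of Theorem 1.2.** We use two further results.

- Valiant and Vazirani [23] give a randomized polynomial time reduction that keeps unsatisfiable formulas unsatisfiable, and makes satisfiable formulas uniquely satisfiable with inverse polynomial probability. Its output can be taken in 3CNF.
- Sudan, Trevisan and Vadhan [22] give a randomized algorithm that, given $f:\mathbb F_p^\nu\to\mathbb F_p$, lists with high probability all polynomials of degree at most $\delta$ that agree with $f$ on at least a $C\sqrt{\delta/p}$ fraction of the points. Here $C$ is an absolute constant, and the time is polynomial in $p^\nu$.

Suppose that the algorithm in Theorem 1.2 exists. By the first result, it suffices to solve uniquely satisfiable formulas in randomized quasi-polynomial time. We accept only after verifying an assignment, so the error is one-sided.

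Apply Lemma 5.3, and then the reduction of §3. By (5), $G$ has size at most $2^{h^{C''}}$ for a constant $C''$. By Lemma 5.1 it has a flow-sparsifier of quality $2$. If $c<1/C''$ and $n$ is large, the algorithm returns a flow-sparsifier of quality $\alpha=h/24=\sqrt\gamma/24$.

Compute the vectors $\xi_w$ of Lemma 4.3, and for each $w$ list the symbols $b$ with $\xi_w(b)\ge L/(8\alpha)$. By (6), each list has $O(\alpha^2)$ entries, and at least a $1/(8\alpha)$ fraction of the lists contain $\Pi^*(w)$.

For each $i$, let $f_i(w)$ be the $i$th entry of the list of $w$, or zero if there is none. Some $f_i$ agrees with $\Pi^*$ on an $\Omega(h^{-3})$ fraction of $W$. For large enough $C'$ this exceeds $C\sqrt{\delta/p}$. List decoding all the $f_i$ therefore recovers $\Pi^*$, and with it the satisfying assignment. □

## 6. Discussion.

The two conditions in the definition of a flow-sparsifier behave very differently. Testing $H\preceq\alpha G$ is a single multicommodity flow computation. Testing $G\preceq H$ is hard even with a factor $(\log k)^c$ of slack. The constructions of [6, 10, 15] avoid this test by searching only among graphs that dominate $G$ for a structural reason. Under the assumption of Theorem 1.2, every such efficient method loses a power of $\log k$ against the best sparsifier of some graph.

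Moitra introduced the Max-Min Congestion Problem as a tool for finding violated *cut* inequalities. Our results limit this tool, but they do not show that the cut problem is hard. By Lemma 4.4, the cuts of our instances are always nearly preserved.

## 7. Open Questions.

OPEN QUESTION 1. *What is the right exponent of $\log k$ for the Max-Min Congestion Problem?*

An efficient construction of flow-sparsifiers of quality $\alpha$ gives an $\alpha$-approximation. We do not know whether comparing two graphs can be substantially easier than sparsifying one of them.

OPEN QUESTION 2. *Do Theorems 1.1 and 1.2 have analogues for cut-sparsifiers?*

Our witness $\rho^*$ relies on a potential that is consistent only around short cycles. A cut would have to be consistent around all of them.
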